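# Uniform Learning of Deep Tanh Perceptrons — Unbounded Weights Almost Double the Cramér–Rao Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fisher-efficient learner of a regular model with $W$ parameters accumulates a generalization error of about $(W/2)\log T$ over $T$ examples from a fixed teacher. We determine what is possible uniformly over all teachers. We treat a fixed, fully connected perceptron with biases whose hidden and output units are all tanh. The input is Gaussian of dimension at least two, the output noise is Gaussian, and every hidden layer has at least three units.

With two or more hidden layers and unrestricted weights, the minimax cumulative error is $(W-\frac12)\log T+O(\log\log T)$, and the set of network functions has box dimension $2W-1$ in $L^2$. With one or more hidden layers and weights bounded by $T^\gamma$, $\gamma\ge1$, the coefficient is $W-1$. The Jeffreys prior of these networks cannot be normalized.

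## 1 Introduction

Amari [1997] equipped the parameter space of a perceptron with the Fisher metric and showed that on-line learning along the natural gradient is asymptotically efficient. For a network with $W$ parameters, efficiency corresponds to a generalization error of $W/(2t)$ after $t$ examples. The statement concerns one teacher at a time. We ask whether any learning rule, on-line or batch, can make it uniform in the teacher.

The same paper contains a hint. It computes the Jeffreys prior of a simple perceptron with $n$ inputs, and its formulas (25)–(27) give a density of order $|w|^{-(n+2)/2}$ at infinity. This density is not integrable when $n\ge2$. On a compact regular model, the minimax cumulative error is $(W/2)\log T$ plus a constant determined by the Riemannian volume (Clarke and Barron [1994]). When the volume is infinite, the leading coefficient itself may change.

Such a change is known for a single logistic unit. Dowty [2014] bounded its Fisher volume for a finite design. Drmota et al. [2026] found that with $d$ large weights its fixed-design regret is roughly $d\log T$, and Qian et al. [2024] gave an $O(d\log T)$ bound that does not involve the size of the weights.

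For multilayer networks, singular learning theory treats compact parameter sets, where the coefficient at a teacher is at most $W/2$ (Watanabe [2009]). For unbounded weights, the o-minimal bound on VC density (Aschenbrenner et al. [2016]) and the packing theorem of Haussler [1995] imply that the coefficient is at most $W$. We know of no earlier result that locates it between $W/2$ and $W$.

We first state the answer. For the networks described in the abstract, the coefficient is $W-1$ when the weights are bounded by $T^\gamma$, $\gamma\ge1$. It is $W-\frac12$ when they are unbounded and there are at least two hidden layers.

We then prove the lower bounds. A parameter that moves a sharp boundary can be resolved to about $1/T$ instead of $1/\sqrt T$, so it counts twice. The Ax–Schanuel theorem shows that every parameter except the output scale moves the decision boundary. With two hidden layers, the exponential tails of the sigmoid let the output scale move a boundary too, and only one parameter is left with resolution $1/\sqrt T$.

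We finally prove the matching upper bounds. They cover every choice of weights, however degenerate.

## 2 Generalization error of on-line and batch learning

Consider a fully connected network with input $x\sim N(0,I_n)$ and $L\ge1$ hidden layers. A hidden unit $u$ emits $h_u=\tanh y_u$, where
$$y_u=\sum_v w_{uv}h_v+b_u$$
and $v$ runs over the preceding layer. For the first hidden layer, the $h_v$ are the coordinates of $x$. The observed output is
$$z=f(x,w)+\text{noise},\qquad f=\tanh g,\qquad g=b+\sum_{u=1}^k a_u(1-h_u). \tag{1}$$
The sum runs over the last hidden layer, and the noise is $N(0,\sigma^2)$ with $\sigma>0$. The usual output weights are $-a_u$ and the usual output bias is $b+\sum a_u$. The vector $w\in R^W$ lists all weights and biases.

Let $\mathcal F(B)$ be the set of functions $f(\cdot,w)$ with $|w|_\infty\le B$, where $B=\infty$ is allowed. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the input distribution. Positive constants $c,C$ depend only on the architecture and $\sigma$, and may change from line to line.

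A learner sees $t-1$ independent examples and a new input $x_t$, and announces a density $q_t$ for $z_t$. It may store all the examples. Its generalization error and the minimax cumulative error are
$$e_t(w)=\mathrm E\,KL[\,p(\cdot|x_t;w)\,\|\,q_t\,],\qquad R_T(B)=\inf_{\text{learners}}\ \sup_{|w|_\infty\le B}\ \sum_{t=1}^Te_t(w). \tag{2}$$
A rule that predicts with an estimate $\hat w$, as the natural gradient rule does, has $e_t=\mathrm E\|f(\cdot,\hat w)-f(\cdot,w)\|_2^2/(2\sigma^2)$.

We call the architecture *admissible* if $n\ge2$ and every hidden layer has at least three units.

**Theorem 1.** Fix an admissible architecture and let $T\to\infty$.

(a) If $L\ge2$, then
$$R_T(\infty)=\left(W-\tfrac12\right)\log T+O(\log\log T). \tag{3}$$
The same formula holds for $R_T(e^{CT})$ with a suitable $C$.

(b) If $L\ge1$, then uniformly for $T\le B<\infty$,
$$R_T(B)=(W-1)\log T+O(\log\log B). \tag{4}$$

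**Corollary.** For an admissible architecture with $L\ge2$, every learner satisfies
$$\limsup_{t\to\infty}\ t\,\sup_w e_t(w)\ \ge\ W-\tfrac12 .$$
For $L=1$ this holds with $W-1$ on the right.

Indeed, a bound $\sup_we_t\le\lambda/t$ for all large $t$ gives $R_T(\infty)\le\lambda\log T+O(1)$, since the first few predictions can be replaced by $N(0,\sigma^2)$. For deep networks, therefore, a uniform version of the efficiency theorem must lose a factor of at least $2-1/W$.

We reduce Theorem 1 to counting, by the standard method used for example by Haussler and Opper [1997]. Let $N(\delta,B)$ be the largest number of members of $\mathcal F(B)$ with $\|f-f'\|_2^2>\delta$ for every pair. Put $\delta_T=(\log T)^2/T$.

**Lemma 1.** For all large $T$ and all $B$,
$$\log\min\{N(\delta_T,B),T^W\}-1\ \le\ R_T(B)\ \le\ \log N(1/T,B)+\frac1{2\sigma^2}. \tag{5}$$

*Proof.* By the chain rule, $\sum e_t$ is the divergence between the true law of $T$ examples and the law defined by the learner. A maximal separated set has a member within squared distance $1/T$ of every teacher. Bayesian prediction with the uniform prior on that set gives the upper bound.

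For the lower bound, draw the teacher uniformly from $N\le T^W$ functions separated at level $\delta_T$. The average of $\sum e_t$ is at least the mutual information between the teacher and the data. Since $|f-f'|\le2$, the Hellinger affinity of two teachers for one example is
$$\mathrm E\exp\{-(f-f')^2/(8\sigma^2)\}\le1-c\|f-f'\|_2^2 .$$
Maximum likelihood therefore errs with probability at most $T^We^{-c(\log T)^2}$. Fano's inequality completes the proof. ∎

## 3 The decision boundary of a multilayer perceptron

A generic tanh network is determined, up to symmetries, by its values (Fefferman [1994], Vlačić and Bölcskei [2020], Grohs and Trödler [2026]). We need an infinitesimal statement that uses only the zero set of $g$.

For use in Section 5, this section also permits *exponential units* outside the last hidden layer. Such a unit has no bias and emits $h_u=e^{2y_u}$. Given the hidden parameters, let
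$$\mathcal A=\Big\{a\in R^k:\ \sum_u a_u(1-h_u(0))=0\Big\}.$$
If $a\in\mathcal A$ and $b=0$, then $g(0)=0$. Let $Z$ be the germ of $\{g=0\}$ at the origin. A dot denotes differentiation along a direction in the whole parameter space.

**Lemma 2.** Let the architecture be admissible. For almost all hidden parameters, almost all $a\in\mathcal A$, and $b=0$, we have $\nabla g(0)\ne0$ and every $a_u\neq0$. Moreover, $\dot g$ vanishes on $Z$ only if the direction is a rescaling of $a$, with all other parameters fixed.

We use the following theorem of Ax [1971]. If analytic germs $s_1,\dots,s_m$ in several variables are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{tr.deg}_{\mathbb C}\mathbb C(s_1,\dots,s_m,e^{s_1},\dots,e^{s_m})\ \ge\ m+\text{rank of the Jacobian of }s. \tag{6}$$

*Proof.* **Choice of parameters.** We impose three conditions on the hidden parameters.

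1. Every connection weight is nonzero.
2. In each layer the gradients $\nabla h_u(0)$ span at least two dimensions. In the last hidden layer the vectors $(1-h_u(0),\nabla h_u(0))$ span at least three.
3. No nontrivial rational combination of the $x_i$ and the $y_u$ has zero gradient at $0$.

Condition 2 can be met layer by layer, because $\nabla y_u(0)$ may be any vector in the span of the preceding gradients. In the last hidden layer, choose the biases so that $h_u(0)=0$, and give three units the gradients $0,e,e'$ with $e,e'$ independent.

For condition 3, fix a combination. If it involves only the $x_i$, its gradient is nonzero. Otherwise take a unit of the deepest layer that occurs in it. Varying the incoming weights of this unit changes the gradient of its term and of no other term. Thus the three conditions fail only on a countable union of proper analytic subsets.

By condition 2, the linear map $a\mapsto\nabla g(0)$ has rank at least two on $\mathcal A$. For almost every $a\in\mathcal A$, the vector $\nabla g(0)$ therefore avoids the countably many lines spanned by the gradients in condition 3. Also every $a_u\ne0$, since $\mathcal A$ is not a coordinate hyperplane. Then $Z$ is a smooth hypersurface on which the $x_i$ and $y_u$ are linearly independent over $\mathbb Q$ modulo constants.

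**Algebraic relations on $Z$.** Let $H$ be the number of hidden units. Apply (6) to the $n+H$ germs $2x_i,2y_u$ on $Z$, whose Jacobian has rank $n-1$. Each $y_u$ is affine in $(x,h)$, and $e^{2y_u}$ is rational in $h_u$. Discarding the $n$ generators $e^{2x_i}$ gives
$$\operatorname{tr.deg}_{\mathbb C}\mathbb C(x,h)\ge n+H-1 .$$
Now regard $x_i,h_u$ as indeterminates. The polynomials that vanish on $Z$ form a prime ideal of height at most one. It contains the irreducible polynomial $g=\sum a_u(1-h_u)$, so it is generated by $g$.

**The derivative.** The chain rule defines polynomials
$$\dot y_u=\dot b_u+\sum_v\{\dot w_{uv}h_v+w_{uv}D_v\,\dot y_v\}, \tag{7}$$
$$\dot g=\dot b+\sum_u\{\dot a_u(1-h_u)-a_u(1-h_u^2)\dot y_u\}. \tag{8}$$
Here $D_v=1-h_v^2$ for a tanh unit and $D_v=2h_v$ for an exponential unit. The term with $D_v$ is absent for an input. Each $\dot y_u$ involves only variables of layers before that of $u$.

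Suppose that $\dot g$ vanishes on $Z$. It has degree at most two in the variables of the last hidden layer, so
$$\dot g=g\cdot\Big(P_0+\sum_uP_uh_u\Big),$$
where $P_0,P_u$ are polynomials in the earlier variables. There is no mixed term $h_uh_v$ in (8), so $P_u/a_u=-P_v/a_v$ for $u\ne v$. Since $k\ge3$, every $P_u$ with $u\ge1$ is zero. Comparing coefficients gives $\dot y_u=0$ in the last hidden layer, $\dot b=0$, and $\dot a=P_0a$ with $P_0$ constant.

Suppose that the $\dot y_u$ of one layer are constants, and let $v$ be a hidden unit in the preceding layer. If $v$ is a tanh unit, the coefficient of $h_v^2$ in (7) gives $\dot y_v=0$. If $v$ is exponential, the coefficient of $h_v$ shows that $\dot y_v$ is constant. Hence every $\dot y_u$ in the network is constant, and it is zero for tanh units.

Finally, work upward from the input. Once all earlier $\dot y_v$ vanish, (7) gives $\dot w_{uv}=0$ and $\dot y_u=\dot b_u$. This common value is zero, because either $u$ is a tanh unit or it has no bias. ∎

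The next lemma turns this independence into a distance.

**Lemma 3.** Let $\Gamma(\xi,\theta,\varepsilon)$ be analytic near $(0,\theta^*,0)$, where $\xi\in R^r$, $r\ge2$. Assume that $\Gamma(0,\theta^*,\varepsilon)=0$ and $\nabla_\xi\Gamma(0,\theta^*,0)\ne0$. Assume also that, for a sequence of values $\varepsilon\to0$, the components of $\partial_\theta\Gamma(\cdot,\theta^*,\varepsilon)$ are linearly independent on the germ at $0$ of the zero set of $\Gamma(\cdot,\theta^*,\varepsilon)$.

Then there are a box $U$ around $0$ and constants $K,C$ with the following property. Let $\varepsilon>0$ be small, let $\theta,\theta'$ be within $\varepsilon^K$ of $\theta^*$, and let $\eta>0$. The set of $\xi\in U$ where $\Gamma(\xi,\theta,\varepsilon)$ and $\Gamma(\xi,\theta',\varepsilon)$ have opposite signs and both exceed $\eta$ in modulus has volume at least
$$\varepsilon^K|\theta-\theta'|-C\eta. \tag{9}$$
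If $\Gamma$ does not depend on $\varepsilon$, the bound is $c|\theta-\theta'|-C\eta$ on a fixed neighborhood of $\theta^*$, and it persists under $C^2$-small perturbations of $\Gamma$.

*Proof.* After renumbering, $|\partial\Gamma/\partial\xi_r|\ge c$ on a box $U=U'\times I$, and the zero set is an analytic graph $\xi_r=\psi(\xi',\theta,\varepsilon)$. The signs disagree on a set of volume $\int_{U'}|\psi(\xi',\theta,\varepsilon)-\psi(\xi',\theta',\varepsilon)|\,d\xi'$. The set where $|\Gamma|\le\eta$ has volume at most $C\eta$.

On the graph, $\partial_\theta\psi=-\partial_\theta\Gamma/\partial_{\xi_r}\Gamma$. The Gram matrix of its components over $U'$, taken at $\theta^*$, is analytic in $\varepsilon$, and its determinant is not identically zero. Its least eigenvalue is thus at least $\varepsilon^{K-1}$ for some $K$ and all small $\varepsilon>0$. Since $\partial_\theta\psi$ is bounded,
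$$\int_{U'}|v\cdot\partial_\theta\psi|\ge c\,\varepsilon^{K-1}|v|\qquad\text{for all }v.$$
The error in linearizing the difference of the two graphs at $\theta^*$ is $O(\varepsilon^K|\theta-\theta'|)$. This gives (9).

When $\varepsilon$ is absent, the Gram matrix is a fixed positive definite matrix. Its positivity, the graph representation and the bounds on second derivatives all survive a $C^2$-small perturbation. ∎

## 4 Riemannian volume of the parameter space

We now let the output unit become steep. Let $G(w)$ be the Fisher information matrix.

**Theorem 2.** For an admissible architecture and all large $B$ and $T$,
$$\int_{|w|_\infty\le B}\sqrt{\det G(w)}\,dw\ \ge\ c\,B^{(W-2)/2}, \tag{10}$$
$$N(\delta_T,T)\ \ge\ T^{W-1}(\log T)^{-C}. \tag{11}$$
In particular, the Jeffreys prior is improper.

*Proof.* Take a tanh network as in Lemma 2 and rescale so that $a_1=1$. Let $\theta\in R^{W-1}$ list the other parameters, including $b$. By Lemma 2, $\Gamma=g_\theta$ satisfies Lemma 3 without $\varepsilon$. Consider the networks $f=\tanh(\rho g_\theta)$ with $\theta$ near the chosen point.

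Take $\rho=c_0T$, with $c_0$ so small that all weights are at most $T$. Lemma 3 with $\eta=1/\rho$ gives
$$\|f-f'\|_2^2\ge c|\theta-\theta'|-C/T.$$
A grid of spacing $C\delta_T$ proves (11).

For (10), use the coordinates $(\theta,\log\rho)$. In these coordinates $\det G=\sigma^{-2W}\rho^{W-2}\det Q_\rho$, where
$$Q_\rho(v,t)=\rho\,\mathrm E\big[\operatorname{sech}^4(\rho g_\theta)\,(v\cdot\partial_\theta g_\theta+t\rho g_\theta)^2\big].$$
Keep only the part of the expectation where $x\in U$ and $|\rho g_\theta|\le1$, and use $\tau=\rho g_\theta$ as the last coordinate. As $\rho\to\infty$, this part converges, uniformly in $\theta$, to
$$\int\!\!\int_{-1}^1\operatorname{sech}^4\tau\ (v\cdot\partial_\theta g_\theta+t\tau)^2\,d\tau\,d\nu_\theta .$$
Here $\nu_\theta$ has a positive density on $U\cap\{g_\theta=0\}$. The cross term is odd in $\tau$, so Lemma 2 shows that the form is positive definite near the chosen point. Hence $\sqrt{\det G}\ge c\rho^{(W-2)/2}$. Integration over $c_0B/2\le\rho\le c_0B$ gives (10). ∎

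## 5 A second hidden layer gives half a parameter more

The networks of Section 4 waste the output scale. We recover it by means of two separate windows in the input space. A sharp boundary in the first window shows $W-4$ parameters. A sharp boundary in the second shows three more, including the output scale. The height of a plateau beside that boundary shows the last one.

**Theorem 3.** For an admissible architecture with $L\ge2$ and all large $T$,
$$N(\delta_T,e^{CT})\ \ge\ T^{W-1/2}(\log T)^{-C}. \tag{12}$$

*Proof.* **An auxiliary network.** Single out two special units $i=1,2$ in layer $L-1$. Let $\phi(x)$ be the output vector of layer $L-2$, with $\phi(x)=x$ if $L=2$. For vectors $\alpha_1,\alpha_2$ put
$$p_i(x)=\alpha_i\cdot(\phi(x)-\phi(0)).$$
For $u$ in layer $L$, let $r_u(x)$ be a bias plus a weighted sum of the nonspecial units of layer $L-1$. It is bounded in $x$. Define
$$\Gamma(\xi,\theta,\varepsilon)=\sum_ua_u\Big\{1-\tanh\Big(\sum_{i=1}^2\kappa_{ui}\,e^{2p_i(\varepsilon\xi)/\varepsilon}+r_u(\varepsilon\xi)\Big)\Big\},\qquad a_1=1. \tag{13}$$
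The vector $\theta$ consists of the parameters in $\phi$ and in the $r_u$, together with $\alpha_i$, $\kappa_{ui}$ and $a_2,\dots,a_k$. It has $W-4$ components: the biases of the special units, $a_1$ and $b$ are missing. Since $p_i(0)=0$, the function $\Gamma$ is analytic at $\varepsilon=0$.

For fixed $\varepsilon>0$, (13) is a network in $x=\varepsilon\xi$ with two exponential units. Their incoming weights are $\alpha_i/\varepsilon$ and their outgoing weights are $\kappa_{ui}e^{-2\alpha_i\cdot\phi(0)/\varepsilon}$. This change of hidden parameters is a diffeomorphism, and the hyperplane $\mathcal A$ does not depend on $\varepsilon$. Thus, for almost all hidden components of $\theta$ and almost all $a\in\mathcal A$, Lemma 2 holds for all $\varepsilon=1,\frac12,\frac13,\dots$ at once.

Choose such hidden components in the nonempty open set where

- $0<\kappa_{1i}<\kappa_{ui}$ for $u\ge2$ and $i=1,2$;
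- the matrix $(\kappa_{ui})$ has rank two;
- $\nabla p_1(0)$ and $\nabla p_2(0)$ are independent.

At $\xi=0$, $\varepsilon=0$ we have
$$\nabla_\xi\Gamma=-2\sum_i\Big\{\sum_ua_u(1-h_u(0)^2)\kappa_{ui}\Big\}\nabla p_i(0).$$
This map has rank two in $a$, so it is nonzero for almost all $a\in\mathcal A$. Fix such an $a$ and rescale it so that $a_1=1$. We obtain a point $\theta^*$ at which $\Gamma$ satisfies Lemma 3. From now on, $|\theta-\theta^*|\le\varepsilon^K$.

At $\theta^*$ the map $(p_1,p_2)$ is a submersion near $0$. Hence there are $\lambda>0$ and a point at which it is a submersion with value $(\lambda,\lambda)$. Set
$$\varepsilon=\frac{2\lambda}{\log T},\qquad E_i=e^{2p_i/\varepsilon},\qquad Y_i=\frac T{E_i}=e^{2(\lambda-p_i)/\varepsilon}.$$

**The tanh network.** The four remaining parameters are $b\in[0,1]$ and $\omega=(\beta_1,\beta_2,s)$. The latter lies in a small fixed neighborhood of $(1,1,s^*)$, where $s^*=(\kappa^*_{11}+\kappa^*_{12})/2>0$. Let the special units emit
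$$\bar h_i=\tanh\Big(\frac{p_i}{\varepsilon}+\frac12\log\frac{\beta_i}T\Big),$$
and let
$$y_u=\sum_i\frac{T\kappa_{ui}}{2\beta_i}(1+\bar h_i)+r_u,\qquad g=b+e^{2Ts}\sum_ua_u(1-\tanh y_u). \tag{14}$$
This is a network of the given architecture, with weights at most $e^{CT}$. Direct substitution gives two expressions for $y_u$:
$$y_u=\sum_i\frac{\kappa_{ui}E_i}{1+\beta_iE_i/T}+r_u=T\,S_u+r_u,\qquad S_u=\sum_i\frac{\kappa_{ui}}{Y_i+\beta_i}. \tag{15}$$
Let $f$ and $f'$ have parameters $(\theta,\omega,b)$ and $(\theta',\omega',b')$.

**The first window.** Let $x=\varepsilon\xi$ with $\xi\in U$. The $E_i$ are bounded there, so the first expression in (15) gives
$$g=b+e^{2Ts}\{\Gamma(\xi,\theta,\varepsilon)+O(1/T)\}.$$
Wherever $|\Gamma|>C/T$, the function $g$ has the sign of $\Gamma$ and $|g|\ge1$. By Lemma 3, whatever $\omega,\omega',b,b'$ are,
$$\|f-f'\|_2^2\ge c\,\varepsilon^n\big(\varepsilon^K|\theta-\theta'|-C/T\big). \tag{16}$$

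**The second window.** Now let $\theta=\theta'$. Uniformly for $\theta$ near $\theta^*$, the law of $(p_1,p_2)$ dominates $c$ times Lebesgue measure on a fixed neighborhood of $(\lambda,\lambda)$. The law of $Y=(Y_1,Y_2)$ therefore dominates $c\varepsilon^2$ times Lebesgue measure on a small box around $(1,1)$.

On this box $S_1\ge c$, and $S_u\ge S_1+c$ for $u\ge2$. Since $1-\tanh y=2/(1+e^{2y})$ and $a_1=1$, the first term of the sum in (14) dominates. Thus
$$g=b+\exp\{2T(s-S_1)+O(1)\}. \tag{17}$$
For a suitable $C$, it follows that $g\ge3$ where $s-S_1>C/T$, and $0\le g\le2$ where $s-S_1<-C/T$.

Apply the last assertion of Lemma 3 to $s-S_1$, with variable $Y-(1,1)$ and parameter $\omega$. The difference $\kappa-\kappa^*$ acts as a small perturbation. On the curve $S_1=s$, use the coordinate $\tau=\kappa_{11}/(Y_1+\beta_1)$. The derivatives of $s-S_1$ with respect to $\beta_1,\beta_2,s$ are then
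$$\tau^2/\kappa_{11},\qquad(s-\tau)^2/\kappa_{12},\qquad1 .$$
They are linearly independent because $s\ne0$. Hence, whatever $b,b'$ are,
$$\|f-f'\|_2^2\ge c\,\varepsilon^2\big(|\omega-\omega'|-C/T\big). \tag{18}$$

**The plateau.** Let $\theta=\theta'$ and $\omega=\omega'$. Then $g-g'=b-b'$. On a part of the second box with area at least $c$, both $g$ and $g'$ lie in $[0,2]$. Hence
$$\|f-f'\|_2^2\ge c\,\varepsilon^2|b-b'|^2. \tag{19}$$

Put $\theta$ and $\omega$ on grids of spacing $(\log T)^{K'}/T$, and $b$ on a grid of spacing $(\log T)^{K'}/\sqrt T$. For a large constant $K'$, (16), (18) and (19) show that all squared distances exceed $\delta_T$. The number of networks is at least $T^{W-4}\cdot T^3\cdot T^{1/2}(\log T)^{-C}$. ∎

## 6 Nearly saturated networks are few

Admissibility is not needed for the upper bounds. Throughout, $\delta$ is small and $\ell=\log(1/\delta)$.

We call a set or function *definable* if it is first-order definable in the real field with the exponential function and the normal distribution function $\Phi$. This structure is o-minimal (Wilkie [1999]). We use the following standard consequences (van den Dries [1998]).

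- In a definable family of subsets of the line, the number of connected components is bounded. Their endpoints and total length are definable in the parameters.
- In a definable family of functions of one variable, each function is $C^1$ and monotone on the intervals between boundedly many points.
- A point can be chosen definably from each nonempty set of a definable family.

**Lemma 4 (known).** Let $f_{\theta,\pi}:R^n\to[-1,1]$ be a definable family with $\theta\in R^d$, $d\geq2$. For each fixed $\pi$, a subfamily that is $\delta$-separated in $L^1$ has at most $C\delta^{-d}$ members. The constant depends on the family, but not on $\pi$ or $\delta$.

Indeed, regard the subgraphs as sets of points $(x,t,\pi)$ indexed by $\theta$. They cut at most $Cm^d$ subsets out of any $m$ points. This is Theorem 1.1 of Aschenbrenner et al. [2016], who credit the o-minimal case to Karpinski and Macintyre, Wilkie, and Johnson and Laskowski. A set system with this growth has packing numbers $O(\delta^{-d})$ under every probability measure (Haussler [1995], in the form given by Matoušek [1999, Section 5.3]).

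Lemma 4 alone gives the exponent $W$. To improve it, define the *softness* of $f=\tanh g$ by
$$\mu(f)=\mathrm E(1-f^2)=\mathrm E\operatorname{sech}^2g .$$
The next estimate is analogous to the bound of Sharir [1994] for lower envelopes. The curve in its first step follows an idea of Kurdyka [1998].

**Lemma 5.** For $\mu_0\ge\delta$, the set $\{f\in\mathcal F(\infty):\mu(f)\le\mu_0\}$ is covered by at most $\mu_0\,\delta^{-W}\ell^C$ balls of radius $\delta$ in $L^1$.

*Proof.* Leave aside $f=0$. Write $g=\rho g_\theta$, where $\rho>0$ and the output parameters $(a,b)$ of $g_\theta$ have maximum norm one. Treating each face of this cube separately, we have $\theta\in R^{W-1}$. The function $M(\rho)=\mathrm E|\tanh\rho g_\theta|$ is increasing, and the $L^1$ distance between the networks at $\rho$ and $\rho'$ is $|M(\rho)-M(\rho')|$.

We would like to take equal steps in $M$. We cannot assume that $M$ is definable, so we construct substitutes.

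**Step 1: a bounded definable coordinate.** For $(\xi,v)\in(0,1)^{n+1}$ put
$$\Lambda(\xi,v)=\frac{\operatorname{artanh}v}{|g_\theta(\Phi^{-1}\xi)|}$$
wherever the denominator is nonzero. Here $\Phi^{-1}$ acts on each coordinate. The function $\Lambda$ is smooth, has $\partial_v\Lambda>0$, and takes every positive value. Moreover, $M(\rho)$ is the volume of $\{\Lambda<\rho\}$.

A line parallel to an axis meets a level set of $\Lambda$ in boundedly many components, so the level sets have area at most $C$. Let $m(\rho)=\inf_{\Lambda=\rho}|\nabla\Lambda|$. The coarea formula gives $m(\rho)M'(\rho)\le C$ almost everywhere. Also $\rho M'(\rho)\le1$, because $|y|\operatorname{sech}^2y\le1$.

Choose, definably in $(\theta,\rho)$, a point $\zeta(\rho)$ with
$$\Lambda(\zeta(\rho))=\rho,\qquad|\nabla\Lambda(\zeta(\rho))|\le m(\rho)+\rho .$$
Differentiating the equality gives $1\le(m(\rho)+\rho)\sum_i|\zeta_i'(\rho)|$ outside finitely many points. Therefore $M'\le(C+1)\sum_i|\zeta_i'|$ almost everywhere. Define
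$$\Psi(\rho)=(C+1)\int_0^\rho\sum_i|\zeta_i'| .$$
Each $\zeta_i$ takes values in $(0,1)$ and is monotone on boundedly many intervals, so the integral is a sum of boundedly many increments. Hence $\Psi$ is definable, continuous, strictly increasing, and bounded by a constant $C_1$ independent of $\theta$.

Write $f_{\theta,s}=\tanh(\rho g_\theta)$ for $s=\Psi(\rho)$, and $f_{\theta,s}=\operatorname{sign}g_\theta$ for $s\ge\Psi(\infty)$. The distance $D(s,s')=\|f_{\theta,s}-f_{\theta,s'}\|_1$ is additive along the $s$-axis, and
$$D(s,s')\le|s-s'|. \tag{20}$$

**Step 2: a definable distance.** For $\psi:(0,1)\to[0,1]$, put $[\psi]=\sup_{t>0}t\cdot\operatorname{length}\{\psi>t\}$. Integrating these lengths over $t$ gives
$$[\psi]\le\int\psi\le\delta+\ell\,[\psi].$$
The operation $[\cdot]$ preserves definability in parameters. Apply it to $|f_{\theta,s}-f_{\theta,s'}|\circ\Phi^{-1}$, one coordinate after another. The result is a function $d(s,s')$, definable jointly in $(\theta,s,s')$, such that
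$$d\le D,\qquad\text{and}\qquad d\le\delta\ \Longrightarrow\ D\le\delta':=(n+1)\ell^n\delta. \tag{21}$$

**Step 3: counting.** Let $\mu(f_{\theta,s})\le\mu_0$. By (20) and (21), $d(s,s+\delta)\le\delta$. Double the step $\Delta=\delta,2\delta,4\delta,\dots$ until it exceeds $C_1$. If $d(s,s+\Delta)\le\delta$ throughout, then $f_{\theta,s}$ is within $\delta'$ of $\operatorname{sign}g_\theta$. Otherwise, for one of these $O(\ell)$ steps, $s$ belongs to
$$J(\theta,\Delta)=\{s>0:\ d(s,s+\Delta)\le\delta<d(s,s+2\Delta)\}\subset(0,C_1).$$

Let $e$ be the right endpoint of the component of $J$ that contains $s$. Every point $s+2i\Delta<e$, $i\ge0$, lies in $J$, so the step of length $2\Delta$ from it covers an $L^1$ distance greater than $\delta$. These steps are disjoint, and their total distance is at most
$$\|f_{\theta,s}-\operatorname{sign}g_\theta\|_1\le\mathrm E(1-|f_{\theta,s}|)\le\mu_0 .$$
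Hence $j=\lfloor(e-s)/\Delta\rfloor\le2\mu_0/\delta$. The point $e-j\Delta$ lies in $[s,s+\Delta]$, so $f_{\theta,s}$ is within $\delta'$ of $f_{\theta,e-j\Delta}$.

Fix the position of the component in the ordered list of components of $J$. Then $\theta\mapsto f_{\theta,e-j\Delta}$ is a definable family with $W-1$ parameters and with $\pi=(\delta,\Delta,j)$. By Lemma 4 it is covered by $C\delta^{1-W}$ balls of radius $\delta$, and so is the family $\operatorname{sign}g_\theta$.

There are at most $C\ell\mu_0/\delta$ families. We have thus found a cover by $C\ell\mu_0\delta^{-W}$ balls of radius $2\delta'$. Replacing $\delta$ by $\delta/(C\ell^n)$ proves the lemma. ∎

## 7 The lower bounds are attained

It remains to pass from $L^1$ to $L^2$. The output bias does this: near a soft network, one $L^2$ ball contains many networks that are separated in $L^1$.

For $m=2,4,8,\dots$, say that $f$ has *class* $m$ if $m\delta/2<\mu(f)\le m\delta$. Say that it has class $1$ if $\mu(f)\le\delta$. Only the $O(\ell)$ classes with $m\le2/\delta$ occur.

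**Lemma 6.** Let $\tanh g_1,\dots,\tanh g_N$ have class $m$ and pairwise $L^2$ distances greater than $7\sqrt\delta$. Then the functions
$$\tanh(g_i+j/m),\qquad j\text{ an integer},\quad0\le j<\sqrt m,$$
have softness at most $e^2m\delta$ and pairwise $L^1$ distances greater than $\delta/15$. There are at least $N\sqrt m$ of them.

*Proof.* For $0\le t\le1$, the ratio $\operatorname{sech}^2(y+t)/\operatorname{sech}^2y$ lies between $e^{-2}$ and $e^2$. This bounds the softness. It also shows that two different shifts of one $g_i$ are at $L^1$ distance at least $e^{-2}(m\delta/2)/m>\delta/15$.

A shift by $t<m^{-1/2}$ moves a function by at most $e\,t\sqrt{m\delta}\le e\sqrt\delta$ in $L^2$. Shifts of different $g_i$ are therefore more than $\sqrt\delta$ apart in $L^2$. Since they differ by at most $2$ pointwise, they are more than $\delta/2$ apart in $L^1$. ∎

**Theorem 4.** For every architecture (1), all small $\delta$, and $1\le B<\infty$,
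$$N(\delta,\infty)\le\delta^{-(W-1/2)}\,\ell^C, \tag{22}$$
$$N(\delta,B)\le C\,\delta^{-(W-1)}\,\ell\,\log(B/\delta). \tag{23}$$

*Proof.* Take a set with pairwise $L^2$ distances greater than $7\sqrt\delta$, and let $N_m$ of its members have class $m$. Lemma 6, together with Lemma 5 at radius $\delta/30$, gives
$$N_m\sqrt m\le m\,\delta^{1-W}\ell^C.$$
Since $m\le2/\delta$, summing over the classes and rescaling $\delta$ proves (22).

For (23), let $\mathcal G_\rho$ consist of the networks with $|a|_\infty=\rho$, all other parameters being free. It is a finite union of definable families with $W-1$ parameters and $\pi=\rho$, and it is closed under shifts of $b$. By Lemmas 4 and 6, its members of class $m$ are covered by $C\delta^{1-W}/\sqrt m$ balls of $L^2$ radius $7\sqrt\delta$. Summing a geometric series gives the same bound for all its members of class at least $m$.

Let $\tanh g\in\mathcal F(B)$ have class $m$ and $|a|_\infty\ge\delta$. Choose $0\le t<1/(2\sqrt m)$ so that $\log(e^{-t}|a|_\infty)$ is an integer multiple of $1/(2\sqrt m)$. Replacing $g$ by $e^{-t}g$ does not decrease the softness. Since $2e^{-1/2}>1$,
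$$|\tanh g-\tanh(e^{-t}g)|\le t\,|g|\operatorname{sech}^2(e^{-1/2}g)\le Ct\operatorname{sech}g .$$
The function therefore moves by at most $Ct\sqrt{m\delta}\le C\sqrt\delta$ in $L^2$. It lands in one of at most $C\sqrt m\log(B/\delta)$ families $\mathcal G_\rho$, and has class at least $m$.

The factors $\sqrt m$ cancel, so each class requires at most $C\delta^{1-W}\log(B/\delta)$ balls of radius $C\sqrt\delta$. Networks with $|a|_\infty<\delta$ are within $C\delta$ of a constant and require only $C\delta^{-1/2}$ more. Summing over the classes and rescaling $\delta$ proves (23). ∎

*Proof of Theorem 1.* Substitute (12) and (22) into Lemma 1 to obtain (a). Substitute (11) and (23) to obtain (b). ∎

For an admissible architecture with $L\ge2$, (12) and (22) also show that the $L^2$ covering number of $\mathcal F(\infty)$ at radius $r$ is $r^{-(2W-1)}$ up to logarithmic factors. The set is parametrized smoothly by $W$ numbers, yet its box dimension is $2W-1$.

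The value (3) is attained without knowing $T$. Give prior weight proportional to $j^{-2}$ to the finite set used in Lemma 1 for horizon $2^j$. This costs only a further $O(\log\log T)$. The resulting learner stores its examples, and we do not claim that the natural gradient rule attains (3).

By (23), the last half parameter requires weights of size at least $\exp(T^{1/2-o(1)})$. One case remains open: for an admissible network with a single hidden layer and unbounded weights, our results place $R_T(\infty)/\log T$ asymptotically between $W-1$ and $W-\frac12$, but do not determine it.
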